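\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}

\title{Shifting sums of Gaussians: An elementary proof that counterexamples to sampled Gabor phase retrieval are dense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alaifari, Bartolucci and Wellershoff proved that the signals which are not determined by their Gabor magnitudes on a given lattice, or on a given family of equidistant parallel lines, form a dense subset of $L^2(\bbR)$. Their proof relies on the theory of the Fock space. We give a short proof which needs only a Gaussian integral and the injectivity of the Fourier transform. It treats all of these sampling sets at once and works in every dimension. A separate section contains a self-contained proof of the companion result that the Gaussian is determined by its Gabor magnitudes on $a\bbZ^2$ when $0<a<1$.
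\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, Gabor transform, lattice sampling, coherent states
\end{IEEEkeywords}

\section{Introduction}

In diffraction imaging and in audio processing, one often has access to the modulus of a transformed signal but not to its phase. A standard model for this situation uses the \emph{Gabor transform} of $f\in L^2(\bbR)$,
\begin{equation*}
\calG f(x,\omega):=2^{1/4}\int_\bbR f(t)\rme^{-\pi(t-x)^2}\rme^{-2\pi\rmi t\omega}\,\rmd t .
\end{equation*}
\emph{Sampled Gabor phase retrieval} asks whether $f$ can be identified from the values of $|\calG f|$ on a set $\Lambda\subset\bbR^2$. The main case is that of a \emph{lattice} $\Lambda=L\bbZ^k$, where $k\in\{1,2\}$ and $L\in\bbR^{2\times k}$ has rank $k$.

\subsection{Prior work: Signals which the samples do not determine}

Multiplying $f$ by a constant of modulus one does not change $|\calG f|$. We write $f\sim g$ when $f$ and $g$ differ by such a factor.

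\begin{definition}[Counterexamples \cite{abw}]
A signal $f\in L^2(\bbR)$ is a \emph{counterexample} on $\Lambda\subset\bbR^2$ if some $g\in L^2(\bbR)$ with $g\not\sim f$ satisfies $|\calG g|=|\calG f|$ on $\Lambda$. We write $\mathfrak{C}(\Lambda)$ for the set of these signals.
\end{definition}

Alaifari and Wellershoff \cite{aw} found counterexamples on every family of equidistant parallel lines, and hence on every lattice. Each of them is a sum of two Gaussians. Grohs and Liehr constructed counterexamples for general windows \cite{gl1,gl2}, and Wellershoff studied the underlying ambiguities for entire functions \cite{w1}.

Alaifari, Bartolucci and Wellershoff \cite{abw} proved that $\mathfrak{C}(\Lambda)$ is dense for all of these sets $\Lambda$. The same proof appears in their paper with Steinerberger \cite{absw}, and we know of no other. It approximates the Bargmann transform of a signal by a polynomial, multiplies this polynomial by $1\pm\rmi\delta\rme^{\pi z/a}$ and transforms back. In the opposite direction, Wellershoff \cite{w2} has shown that the complement of $\mathfrak{C}(\Lambda)$ is also dense if $\Lambda$ is a lattice of density greater than one.

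\subsection{Contributions of this note}

We give a simpler proof of the density theorem (Theorem~\ref{thm:main}). The multiplier, and the plan of approximating first and perturbing afterwards, are due to \cite{abw,absw}. For a single Gaussian and horizontal lines, the perturbed pair is computed directly in \cite[Lemma~2]{absw}.

Our observation is that one should approximate by finite sums of Gaussians. The multiplier does not preserve polynomials, but it does preserve these sums: the exponential simply shifts the parameter of each term. The counterexamples can therefore be written down as finite sums in $L^2(\bbR)$. This removes the following ingredients of the earlier proof:
\begin{itemize}
\item the theorem that the Bargmann transform maps $L^2(\bbR)$ isometrically onto the Fock space;
\item the completeness of the monomials in that space;
\item the growth argument which places the products in that space;
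\item the comparison of zero sets;
\item the separate adaptation to rotated and shifted lines.
\end{itemize}
In their place we use two elementary facts, both proved in Section~\ref{sec:gauss}. The theorem follows in Section~\ref{sec:density}, where a single identity shows both that two signals have the same samples and that they are inequivalent.

Section~\ref{sec:unique} is not needed for the density theorem. It covers the second result of \cite{abw}, including a proof of the classical theorem quoted there.

\subsection*{Notation}

We set $\varphi(t):=2^{1/4}\rme^{-\pi t^2}$ and $\widehat u(\xi):=\int u(t)\rme^{-2\pi\rmi t\cdot\xi}\,\rmd t$. A point $(x,\omega)\in\bbR^2$ is associated with the complex number
\begin{equation*}
z:=x-\rmi\omega .
\end{equation*}

\section{The Gabor transform of a shifted Gaussian}\label{sec:gauss}

For $w\in\bbC$, define $\varphi_w\in L^2(\bbR)$ by
\begin{equation*}
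\varphi_w(t):=\varphi(t)\,\rme^{2\pi wt-\pi w^2/2}.
\end{equation*}
These are the usual coherent states, that is, multiples of time-frequency shifts of $\varphi$. The following facts about them are standard (see \cite{groechenig} for background).

\begin{lemma}\label{lem:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] For all $w\in\bbC$, we have $\calG\varphi_w=\rme^{\pi wz}\,\calG\varphi$.
\item[(b)] The transform $\calG$ is injective, and the linear span $V$ of $\{\varphi_w : w\in\bbC\}$ is dense in $L^2(\bbR)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the Gaussian integral
\begin{equation}\label{eq:integral}
\sqrt2\int_\bbR\rme^{-2\pi t^2+2\pi bt}\,\rmd t=\rme^{\pi b^2/2},\qquad b\in\bbC.
\end{equation}
With $b=z+w$, it gives
\begin{align*}
\calG\varphi_w(x,\omega)&=\rme^{-\pi x^2-\pi w^2/2}\,\rme^{\pi(z+w)^2/2}\\
&=\rme^{\pi wz}\,\rme^{-\pi x^2+\pi z^2/2}.
\end{align*}
Setting $w=0$ shows that the last factor is $\calG\varphi(x,\omega)$.

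(b) Let $0\neq f\in L^2(\bbR)$. Then $0\neq f\varphi\in L^1(\bbR)$, so
\begin{equation*}
\widehat{f\varphi}(\omega)=\calG f(0,\omega)=\rme^{-\pi\omega^2/2}\langle f,\varphi_{\rmi\omega}\rangle
\end{equation*}
is non-zero for some $\omega\in\bbR$. Hence $\calG f\neq0$ and $f\notin V^\perp$.
\end{proof}

\section{Every signal is a limit of counterexamples}\label{sec:density}

\begin{theorem}[\cite{abw}]\label{thm:main}
If $\Lambda\subset\bbR^2$ is a lattice or a union of equidistant parallel lines, then $\mathfrak{C}(\Lambda)$ is dense in $L^2(\bbR)$.
\end{theorem}

\begin{proof}
There are real numbers $\alpha,\beta,\gamma$ with $(\alpha,\beta)\neq(0,0)$ such that
\begin{equation*}
\Lambda\subset S:=\{(x,\omega) : \alpha x+\beta\omega+\gamma\in\bbZ\}.
\end{equation*}
Indeed, $S$ is the general family of equidistant parallel lines. For $\Lambda=L\bbZ^k$, take $\gamma=0$ and let $(\alpha,\beta)$ have inner product one with each column of $L$. Put
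\begin{equation*}
s:=-\beta+\rmi\alpha,\qquad m(x,\omega):=\rme^{\pi(sz+\rmi\gamma)}.
\end{equation*}
The argument of $m$ is $\pi(\alpha x+\beta\omega+\gamma)$, so $m$ is real precisely on $S$.

By Lemma~\ref{lem:gauss}(b), it suffices to approximate a non-zero finite sum $g=\sum_j c_j\varphi_{w_j}$. Let
\begin{equation*}
h:=\rme^{\pi\rmi\gamma}\sum_j c_j\varphi_{w_j+s}\in L^2(\bbR).
\end{equation*}
Lemma~\ref{lem:gauss}(a) gives $\calG h=m\,\calG g$. Therefore, for every $\delta>0$,
\begin{equation}\label{eq:key}
|\calG(g-\rmi\delta h)|^2-|\calG(g+\rmi\delta h)|^2=4\delta\,|\calG g|^2\operatorname{Im}m .
\end{equation}
The right-hand side vanishes on $S\supset\Lambda$. It does not vanish everywhere, because $\calG g$ is a non-zero continuous function and $S$ has empty interior. In particular, $g+\rmi\delta h\not\sim g-\rmi\delta h$. Thus $g+\rmi\delta h\in\mathfrak{C}(\Lambda)$, and $g+\rmi\delta h\to g$ as $\delta\to0$.
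\end{proof}

As in \cite{abw}, both members of the indistinguishable pair lie arbitrarily close to the prescribed signal.

\begin{remark}[Higher dimensions]
On $\bbR^d$, take $\varphi(t)=2^{d/4}\rme^{-\pi|t|^2}$, $w\in\bbC^d$ and $\alpha,\beta\in\bbR^d$, and read all products of vectors as bilinear dot products. The proofs above then apply unchanged. They show that the counterexamples are dense in $L^2(\bbR^d)$ for every family of equidistant parallel hyperplanes in $\bbR^{2d}$, and so for every lattice in $\bbR^{2d}$.
\end{remark}

\begin{example}
For $\Lambda=\bbR\times a\bbZ$, we may take $s=1/a$ and $\gamma=0$. The signal $h$ is then
\begin{equation*}
h(t)=\rme^{\pi st-\pi s^2/4}\,g(t-s/2).
\end{equation*}
This formula also makes sense for $g\in C_c^\infty(\bbR)$, and the substitution $t\mapsto t+s/2$ shows that $\calG h=\rme^{\pi sz}\calG g$ still holds. By \eqref{eq:key}, even the smooth, compactly supported counterexamples on $\bbR\times a\bbZ$ are dense in $L^2(\bbR)$.
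\end{example}

\section{Fine square lattices determine the Gaussian}\label{sec:unique}

The second result of \cite{abw} shows that $\mathfrak{C}(\Lambda)$ can be a proper subset of $L^2(\bbR)$.

\begin{theorem}[\cite{abw}]\label{thm:gauss}
For $0<a<1$, we have $\varphi\notin\mathfrak{C}(a\bbZ^2)$.
\end{theorem}

We follow \cite{abw} in reducing this to a theorem of Iyer \cite{iyer} and Pfluger \cite{pfluger}. Put $\Gamma:=\bbZ+\rmi\bbZ$. Let $\calE$ be the space of entire functions $F$ such that $|F(z)|\leq C\rme^{\tau|z|^2}$ for some $C>0$ and $0<\tau<\pi/2$. It is closed under translations, under $F\mapsto(F(z)-F(0))/z$ and, by Cauchy's estimate on circles of radius one, under differentiation.

\begin{theorem}[Iyer, Pfluger]\label{thm:ip}
Every $F\in\calE$ which is bounded on $\Gamma$ is constant.
\end{theorem}

We derive this from an identity of Perelomov \cite{perelomov}. The proof of that identity by Poisson summation is known (see \cite{gt}). Formula \eqref{eq:derivative} below is a variant of classical Lagrange interpolation on $\Gamma$.

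\begin{lemma}[Perelomov's identity]\label{lem:perelomov}
Let $\kappa(\lambda):=\rme^{-\pi|\lambda|^2/2}$ for $\lambda\in2\Gamma$, and $\kappa(\lambda):=-\rme^{-\pi|\lambda|^2/2}$ for $\lambda\in\Gamma\setminus2\Gamma$. Then
\begin{equation*}
\sum_{\lambda\in\Gamma}\kappa(\lambda)F(\lambda)=0,\qquad F\in\calE.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $w\in\bbC$ and consider $u(\zeta):=\rme^{-\pi|\zeta|^2/2+\pi w\zeta}$ on $\bbC\simeq\bbR^2$. Applying \eqref{eq:integral}, rescaled, in each real variable gives
\begin{equation*}
\widehat u(\xi)=2\rme^{\frac\pi2\left[(w-2\rmi\xi_1)^2+(\rmi w-2\rmi\xi_2)^2\right]}=2u(-2\rmi\xi),
\end{equation*}
where $\xi=\xi_1+\rmi\xi_2$. Poisson summation yields $\sum_\Gamma u=2\sum_{2\Gamma}u$, that is, $\sum_\lambda\kappa(\lambda)\rme^{\pi w\lambda}=0$. Differentiating at $w=0$, we get $\sum_\lambda\kappa(\lambda)\lambda^n=0$ for all $n\geq0$.

Now let $F(z)=\sum_n b_nz^n$ belong to $\calE$, with constants $C$ and $\tau$. Choose $\rho>1$ with $\tau\rho^2<\pi/2$. Cauchy's estimates on the circle of radius $\rho|\lambda|$ give
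\begin{equation*}
\sum_{n\geq0}|b_n||\lambda|^n\leq\frac{C\rho}{\rho-1}\,\rme^{\tau\rho^2|\lambda|^2}.
\end{equation*}
Hence $\sum_{\lambda,n}\kappa(\lambda)b_n\lambda^n$ converges absolutely, and summing over $\lambda$ first proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
For $\mu\in\Gamma$, apply Lemma~\ref{lem:perelomov} to the function $(F(\mu+z)-F(\mu))/z$. Since $\kappa(0)=1$, this gives
\begin{equation}\label{eq:derivative}
F'(\mu)=-\sum_{\lambda\in\Gamma\setminus\{0\}}\kappa(\lambda)\,\frac{F(\mu+\lambda)-F(\mu)}{\lambda}.
\end{equation}
Thus $\sup_\Gamma|F'|\leq K\sup_\Gamma|F|$ with $K:=2\sum_\lambda|\kappa(\lambda)|$. All derivatives of $F$ lie in $\calE$, so induction gives $\sup_\Gamma|F^{(n)}|\leq K^n\sup_\Gamma|F|$. Every point of $\bbC$ is within distance one of $\Gamma$, and Taylor's formula therefore yields $|F|\leq\rme^K\sup_\Gamma|F|$ on $\bbC$. By Liouville's theorem, $F$ is constant.
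\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Suppose that $f\in L^2(\bbR)$ satisfies $|\calG f|=|\calG\varphi|$ on $a\bbZ^2$. Its Bargmann transform $B(z):=\int_\bbR f(t)\varphi_z(t)\,\rmd t$ is entire. Since $\calG\varphi=\rme^{-\pi x^2+\pi z^2/2}$, comparing integrands shows that $\calG f=B(z)\,\calG\varphi$. We have $|\calG\varphi|=\rme^{-\pi|z|^2/2}$ and, by the Cauchy--Schwarz inequality, $|\calG f|\leq\|f\|_2$. Hence
\begin{equation*}
|B(az)|\leq\|f\|_2\,\rme^{\pi a^2|z|^2/2},\qquad z\in\bbC.
\end{equation*}
So $z\mapsto B(az)$ lies in $\calE$ and has modulus one on $\Gamma$. By Theorem~\ref{thm:ip}, $B$ is a constant $c$ with $|c|=1$. Then $\calG f=\calG(c\varphi)$, and Lemma~\ref{lem:gauss}(b) gives $f=c\varphi$.
\end{proof}

\end{document}
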